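# A short proof of the mean-zero characterization of point process prediction errors

Claude

*Autonomous unpublished manuscript*

## Summary

Cross-validation for point processes rests on a theorem of Cronie, Moradi and Biscio. It gives the expectation of a prediction error under an arbitrary thinning, and identifies the predictor for which this expectation always vanishes. We prove the theorem from the definitions, reading the characterization off a single bounded test function. One argument covers intensities and conditional intensities of every order, and no Hilbert space projection is needed. As in the original, we assume that the relevant intensity or conditional intensity exists and that both terms of the prediction error are integrable. The original square-integrability conditions are replaced by the weaker condition that the target predictor is finite almost everywhere. We also derive the accompanying formulas for second moments and for independent thinning.

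*Some key words:* Campbell formula; cross-validation; Papangelou conditional intensity; prediction error; thinning.

## 1. Introduction

A point process is usually observed only once, so any held-out data must be cut from the observed pattern. Cronie et al. (2024) do this by thinning, and they assess a model through a prediction error: a sum over the validation points minus an integral computed from the training points. The construction extends the innovations of Baddeley et al. (2005). It is justified by their Theorem 2, according to which the prediction errors have mean zero, for all regions and test functions, precisely when the predictor equals a certain intensity or conditional expectation.

The proof of Cronie et al. (2021, 2024) treats the two kinds of predictor separately. For predictors that depend on the training set, it applies the Georgii–Nguyen–Zessin formula to a marked process, passes from integrals over regions to individual locations, and there invokes an $L^2$-projection. This description is from our recollection of the preprint; only the statements have been compared with the published text. Jansson & Cronie (2024) restate the theorem with the same square-integrability conditions and refer to the original for the proof. We know of no other proof.

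This paper keeps the first of those steps and dispenses with the others. If $q$ is the target and $\xi$ is the proposed predictor, we insert the test function $\operatorname{sgn}(q-\xi)/(1+q+|\xi|)$. The expected prediction error is then the integral of a non-negative function which vanishes only where $\xi=q$, and this proves the characterization. The earlier proof is not long, so the saving is modest in length. What disappears is the second case, the passage to individual locations, the projection theorem and both second-moment assumptions.

The ingredients are classical. Conditional intensities as densities of Campbell-type measures go back to Papangelou (1974), Georgii (1976) and Nguyen & Zessin (1979). Testing a difference against its own sign is the textbook way of showing that densities are unique, and our denominator resembles the inverse weights of Stoyan & Grabarnik (1991). Our contribution is to use these ideas to simplify and strengthen the theorem.

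Theorems 1 and 2 and Corollary 1 are numbered as in Cronie et al. (2024), and are stated here for arbitrary order. Proofs are in the appended supplementary material. The proof of the main result, Theorem 2, occupies Section S1 and uses none of the other results.

## 2. Preliminaries

### 2.1. *Point processes and intensities*

Let $S$ be a complete separable metric space with a $\sigma$-finite Borel reference measure. We write $|A|=\int_A \mathrm du$ for this measure and for its powers. Let $\mathcal X$ be the space of locally finite subsets of $S$, with its usual $\sigma$-algebra. A point process is a random element of $\mathcal X$. All sets and functions are measurable, and $0\cdot\infty=0$.

Fix an order $n\ge1$, and let $u=(u_1,\ldots,u_n)$ denote an element of $S^n$. For $\mathbf x\in\mathcal X$, let $\mathbf x^n_{\neq}$ be the set of $n$-tuples of distinct points of $\mathbf x$, and put $\mathbf x\setminus u=\mathbf x\setminus\{u_1,\ldots,u_n\}$.

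A point process $X$ has *intensity* $\rho_X:S^n\to[0,\infty)$ if the Campbell formula

$$
E\sum_{u\in X^n_{\neq}}f(u)=\int_{S^n}f(u)\rho_X(u)\,\mathrm du \tag{1}
$$

holds for all $f\ge0$. It has *conditional intensity* $\lambda_X:S^n\times\mathcal X\to[0,\infty]$ if the Georgii–Nguyen–Zessin formula

$$
E\sum_{u\in X^n_{\neq}}f(u;X\setminus u)=\int_{S^n}E\{f(u;X)\lambda_X(u;X)\}\,\mathrm du \tag{2}
$$

holds for all $f\ge0$. These formulas serve as definitions (Daley & Vere-Jones, 2008). We show the order as a superscript only when several orders occur together. Palm intensities are the ratios $\rho_X^!(u\mid v)=\rho_X^{(n+k)}(u,v)/\rho_X^{(k)}(v)$ for $v\in S^k$, set to zero where the denominator vanishes.

We call $X$ *attractive* if $\lambda_X^{(1)}(u_1;\mathbf x)$ is non-decreasing in $\mathbf x$ under inclusion, and *repulsive* if it is non-increasing. For such processes we use the version

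$$
\lambda_X(u;\mathbf x)=\prod_{i=1}^n\lambda_X^{(1)}(u_i;\mathbf x\cup\{u_1,\ldots,u_{i-1}\}), \tag{3}
$$

obtained by iterating (2) (Coeurjolly et al., 2017). For a Poisson process we use the version $\prod_i\rho_X^{(1)}(u_i)$.

### 2.2. *Conditioning and null sets*

Spaces of point patterns are standard Borel. Hence one point process $V$ has a regular conditional distribution $Q$ given another, $Y$ (Kallenberg, 2002, Theorem 6.3). For $g\ge0$ we always take

$$
E\{g(u;V)\mid Y\}=\int g(u;\mathbf v)\,Q(Y,\mathrm d\mathbf v),
$$

which is a jointly measurable function of $(u,Y)$. The abbreviation a.e. refers to the product of the reference measure and the underlying probability. By Fubini's theorem, it means almost surely for almost every $u$.

## 3. Thinning

**Definition 1** (Cronie et al., 2024). *Let $\breve X$ be a point process on $S\times\{0,1\}$ obtained by attaching one mark to each point of $X$, by any random mechanism. The points with mark $1$ form a* thinning *$Z$, and those with mark $0$ form $Y=X\setminus Z$. The thinning is* independent, *with retention probability $p:S\to(0,1)$, if given $X$ the marks are independent and a point $x$ receives mark $1$ with probability $p(x)$.*

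The mark space carries counting measure. The conditional intensity of $\breve X$, when it exists, is written $\breve\lambda\{(u,m);\breve X\}$ with $m\in\{0,1\}^n$. We abbreviate the constant mark vectors to $0$ and $1$, and for an independent thinning we put

$$
p_m(u)=\prod_{i=1}^n p(u_i)^{m_i}\{1-p(u_i)\}^{1-m_i}.
$$

When $n=1$, therefore, $p_1=p$ and $p_0=1-p$.

**Theorem 1.** *Let $Z$ be an independent thinning of $X$ with retention probability $p:S\to(0,1)$.*

(i) *If $h$ is non-negative, or if either sum below is integrable when $h$ is replaced by $|h|$, then*

$$
E\sum_{u\in Z^n_{\neq}}h(u;Y)=E\sum_{u\in Y^n_{\neq}}h(u;Y\setminus u)\frac{p_1(u)}{p_0(u)}.
$$

(ii) *If $X$ has intensities of the orders involved, then $\rho_Z(u)=p_1(u)\rho_X(u)$ and $\rho_Z^!(u\mid v)=p_1(u)\rho_X^!(u\mid v)$ a.e.*

(iii) *If $X$ has a conditional intensity, then so do $\breve X$ and $Z$, and a.e.*

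$$
\breve\lambda\{(u,m);\breve X\}=p_m(u)\lambda_X(u;X),\qquad \lambda_Z(u;Z)=p_1(u)E\{\lambda_X(u;X)\mid Z\}.
$$

(iv) *If $\breve X$ and $Y$ have conditional intensities, then $E[\breve\lambda\{(u,1);\breve X\}\mid Y]=\lambda_Y(u;Y)p_1(u)/p_0(u)$ a.e.*

The formula for $\lambda_Z$ appears earlier in Decreusefond & Vasseur (2018). Section S2 obtains all four parts from one application of the standard device of conditioning on $X$ (Last & Penrose, 2017, Chapter 5).

## 4. Prediction errors

### 4.1. *Definition and integrability*

**Definition 2** (Cronie et al., 2024). *For a predictor $\xi:S^n\times\mathcal X\to\mathbb R$, a test function $h:S^n\times\mathcal X\to\mathbb R$ and a set $A\subseteq S^n$, the* prediction error *of the thinning is*

$$
\mathcal I^h_\xi(A)=\sum_{u\in Z^n_{\neq}\cap A}h(u;Y)-\int_A h(u;Y)\xi(u;Y)\,\mathrm du. \tag{4}
$$

The original definition has $h(u;Y\setminus u)$ in the sum, which is the same because $Y$ and $Z$ are disjoint. We call the pair $(A,h)$ *admissible* if

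$$
E\sum_{u\in Z^n_{\neq}\cap A}|h(u;Y)|<\infty,\qquad E\int_A|h(u;Y)\xi(u;Y)|\,\mathrm du<\infty .
$$

This makes explicit the standing integrability convention of Cronie et al. (2024). Some such condition is needed for (4) to be defined.

### 4.2. *The mean-zero characterization*

**Theorem 2.** *Let $Z$ be an arbitrary thinning of $X$, let $Y=X\setminus Z$, and let $\xi$ be a predictor. Assume one of the following settings.*

(a) *The process $Z$ has an intensity, and neither $\xi$ nor the test functions depend on the pattern argument. Put $L(u)=\rho_Z(u)$.*

(b) *The process $\breve X$ has a conditional intensity. Put $L(u)=\breve\lambda\{(u,1);\breve X\}$.*

*Let $q(u;Y)=E\{L(u)\mid Y\}$, so that $q=\rho_Z$ in setting* (a). *Then every admissible pair $(A,h)$ satisfies*

$$
E\,\mathcal I^h_\xi(A)=\int_AE\big[h(u;Y)\{L(u)-\xi(u;Y)\}\big]\,\mathrm du=\int_AE\big[h(u;Y)\{q(u;Y)-\xi(u;Y)\}\big]\,\mathrm du. \tag{5}
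$$

*Suppose also that $q(u;Y)<\infty$ a.e., and define*

$$
h_*=\frac{\operatorname{sgn}(q-\xi)}{1+q+|\xi|}, \tag{6}
$$

*with $h_*=0$ where $q=\infty$. Then the following are equivalent:*

(i) *$E\,\mathcal I^h_\xi(A)=0$ for every admissible pair $(A,h)$;*

(ii) *$E\,\mathcal I^{h_*}_\xi(A)=0$ for every bounded $A$ with $|A|<\infty$;*

(iii) *$\xi(u;Y)=q(u;Y)$ a.e.*

For $n=1$, this contains Theorem 2 of Cronie et al. (2024). Setting (a) is its first half. Its second half assumes that $E\{L(u)^2\}<\infty$ for almost every $u$, which gives $E\{q(u;Y)\}=E\{L(u)\}<\infty$ and hence $q<\infty$ a.e. It also restricts attention to test functions with $E\{h(u;Y)^2\}<\infty$. Since $|h_*|\le1$, the mean-zero property for that class is implied by (i) and implies (ii), so it too is equivalent to (iii).

For $n\ge2$ one may wish to allow only functions that are symmetric in $u_1,\ldots,u_n$. Averaging an intensity or conditional intensity over permutations preserves (1) and (2), so $q$ may be taken symmetric. Then $h_*$ is symmetric whenever $\xi$ is, and the equivalence holds in this class too.

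**Corollary 1.** *Let the thinning in Theorem 2 be independent, with $p:S\to(0,1)$. If $X$ has an intensity, then $q=p_1\rho_X$ a.e. in setting* (a). *If $X$ has a conditional intensity, then in setting* (b)

$$
q(u;Y)=p_1(u)E\{\lambda_X(u;X)\mid Y\}\quad\text{a.e.}
$$

*Where $0<\lambda_X(u;Y)<\infty$, the weight $w=q(u;Y)/\lambda_X(u;Y)$ satisfies, a.e., $w\le p_1(u)$ if $X$ is repulsive, $w\ge p_1(u)$ if $X$ is attractive, and $w=p_1(u)$ if $X$ is Poisson.*

The weakening of the moment condition is strict. Take $n=1$ and a constant $p$. Given a positive finite random variable $\Lambda$, let $X$ be Poisson on $\mathbb R^d$ with intensity $\Lambda$. By the law of large numbers, $\Lambda$ is a function of $X$ and also of $Y$. Applying (2) conditionally on $\Lambda$ gives $\lambda_X(u;X)=\Lambda$, whence $L=q=p\Lambda$. Theorem 2 applies for every such $\Lambda$, whereas the original condition requires $E(\Lambda^2)<\infty$.

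### 4.3. *Second moments*

Cronie et al. (2024) accompany their theorem with variance formulas. Such formulas also follow from the identity that underlies (5).

**Proposition 1.** *Assume setting* (a) *at all orders $n,\ldots,2n$, or setting* (b) *at all these orders, and let $q^{(k)}$ denote $q$ at order $k$. Put $f=1_Ah$, and let $\bar f$ be its average over permutations of the $n$ locations. Suppose that $\sum_{u\in Z^n_{\neq}}|f(u;Y)|$ and $\int|f\xi|(u;Y)\,\mathrm du$ are square integrable. With $M=\int (fq^{(n)})(u;Y)\,\mathrm du$ and $C=\int (f\xi)(u;Y)\,\mathrm du$,*

$$
E\{\mathcal I^h_\xi(A)^2\}=R-2E(MC)+E(C^2),
$$

*where*

$$
R=\sum_{j=0}^n j!\binom nj^2\int_{S^{2n-j}}E\big\{\bar f(v_1,\ldots,v_n;Y)\,\bar f(v_1,\ldots,v_j,v_{n+1},\ldots,v_{2n-j};Y)\,q^{(2n-j)}(v;Y)\big\}\,\mathrm dv .
$$

Subtracting the square of (5) gives the variance. In setting (a), $M$ and $C$ are deterministic and the variance is $R-M^2$.

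## 5. Discussion

The function $h_*$ involves the unknown $q$, so it is a device for the proof and not a proposal for estimation. Because it is a single function, there is no need to reconcile exceptional sets of locations arising from different test functions.

The proof uses the point process only through identity (S1) below. The conclusions of Theorem 2 therefore hold, with $L=q$, whenever some $q\ge0$ satisfies that identity. For example, let $n=1$, let the reference measure be non-atomic, and let $X$ consist of a fixed number $N\ge1$ of independent points with density $\varphi$. Let the marks be independent of the locations, as in randomly assigned $k$-fold or leave-one-out cross-validation. Conditioning on the marks gives (S1) with $q(u;Y)=(N-\#Y)\varphi(u)$. Yet $\breve X$ has no conditional intensity, since (2) applied to the indicator that the pattern has $N-1$ points would give $N=0$.

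## Supplementary material

### S1. *Proof of Theorem 2*

We first note that, for every $f\ge0$, not depending on the pattern in setting (a),

$$
E\sum_{u\in Z^n_{\neq}}f(u;Y)=\int_{S^n}E\{f(u;Y)L(u)\}\,\mathrm du=\int_{S^n}E\{f(u;Y)q(u;Y)\}\,\mathrm du. \tag{S1}
$$

In setting (a), the first equality is (1) for $Z$. In setting (b), let $y(\mathbf w)$ be the set of locations with mark $0$ in a marked pattern $\mathbf w$. The first equality is then (2) for $\breve X$, applied to $1(m=1)f\{u;y(\mathbf w)\}$, because deleting points with mark $1$ leaves $y(\breve X)=Y$ unchanged. The second equality follows by conditioning on $Y$.

For admissible $(A,h)$, apply (S1) to the positive and negative parts of $1_Ah$, and apply Fubini's theorem to the integral in (4). This gives (5), and hence (iii) implies (i).

Since $|h_*|(q+|\xi|)\le1$, identity (S1) shows that $(A,h_*)$ is admissible whenever $|A|<\infty$. Hence (i) implies (ii). For such $A$, formula (5) reads

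$$
E\,\mathcal I^{h_*}_\xi(A)=\int_AE\left\{\frac{|q(u;Y)-\xi(u;Y)|}{1+q(u;Y)+|\xi(u;Y)|}\right\}\mathrm du .
$$

Under (ii), the non-negative integrand vanishes a.e. on every bounded set of finite measure. Countably many such sets cover $S^n$, so (iii) holds. $\square$

*Remark.* Under (iii), the mean is zero even for a non-admissible pair, provided that both terms of (4) converge absolutely almost surely and their difference is integrable. To see this, multiply $h$ by the indicator of $\{\int_A|h\xi|(u;Y)\,\mathrm du\le k\}$, which is a function of $Y$. The resulting pair is admissible by (S1), so its prediction error has mean zero. Now let $k\to\infty$ and use dominated convergence.

### S2. *Proofs of Theorem 1 and Corollary 1*

*Proof of Theorem 1.* Let $K(\mathbf x,\cdot)$ be the law of the independent marking of a fixed pattern $\mathbf x$. For $u\in X^n_{\neq}$, let $m(u)$ be its vector of marks, and let $\breve X\setminus u$ be the marked pattern formed by the other points. Given $X$, these two are independent. Thus, for $m\in\{0,1\}^n$ and $g\ge0$,

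$$
E\sum_{u\in X^n_{\neq}}1\{m(u)=m\}\,g(u;\breve X\setminus u)=E\sum_{u\in X^n_{\neq}}p_m(u)\int g(u;\mathbf w)\,K(X\setminus u,\mathrm d\mathbf w). \tag{S2}
$$

(i) For $h\ge0$, use (S2) first with $m=1$ and $g=h\{u;y(\mathbf w)\}$, and then with $m=0$ and $g=h\{u;y(\mathbf w)\}p_1(u)/p_0(u)$. The right-hand sides coincide, and the left-hand sides are the two sides of (i). For signed $h$, take positive and negative parts.

(ii) Use (S2) with $m=1$ and $g$ depending only on $u$, followed by (1). This gives $\rho_Z=p_1\rho_X$ at each order. Taking ratios gives the Palm intensities.

(iii) By (2), and because $\breve X$ has conditional law $K(X,\cdot)$ given $X$, the right-hand side of (S2) equals

$$
\int_{S^n}p_m(u)E\{\lambda_X(u;X)g(u;\breve X)\}\,\mathrm du .
$$

Letting $g$ depend on $m$ and summing over $m$ gives (2) for $\breve X$, with the stated $\breve\lambda$. Next take $m=1$ and let $g$ depend on $\mathbf w$ only through its points with mark $1$. Conditioning on $Z$ then gives (2) for $Z$, with the stated $\lambda_Z$.

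(iv) By (i), and (2) for $Y$, every $f\ge0$ satisfies

$$
E\sum_{u\in Z^n_{\neq}}f(u;Y)=\int_{S^n}E\{f(u;Y)\lambda_Y(u;Y)\}\frac{p_1(u)}{p_0(u)}\,\mathrm du .
$$

Comparison with (S1) shows that $q$ and $\lambda_Yp_1/p_0$ are densities of the same measure, with respect to the $\sigma$-finite product of the reference measure and the law of $Y$. They therefore agree a.e. $\square$

*Proof of Corollary 1.* The formulas for $q$ follow from Theorem 1(ii), and from Theorem 1(iii) with $m=1$ after conditioning on $Y$. If $X$ is repulsive, then $Y\subseteq X$ and (3) give $\lambda_X(u;X)\le\lambda_X(u;Y)$. Conditioning on $Y$ yields $q(u;Y)\le p_1(u)\lambda_X(u;Y)$. The inequalities are reversed if $X$ is attractive. They are equalities if $X$ is Poisson, since $\lambda_X$ then does not depend on the pattern. $\square$

### S3. *Proof of Proposition 1*

Write $\mathcal I^h_\xi(A)=T-C$, where $T=\sum_{u\in Z^n_{\neq}}f(u;Y)=\sum_{u\in Z^n_{\neq}}\bar f(u;Y)$.

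Expand $T^2$ as a sum over pairs of tuples, and group the pairs by the number $j$ of points they share. There are $j!\binom nj^2$ ways to choose and match the positions of the shared points. By the symmetry of $\bar f$, each choice contributes the same sum over $Z^{2n-j}_{\neq}$. Applying (S1) at order $2n-j$ gives $E(T^2)=R$. All terms converge absolutely, because the same computation with $|f|$ in place of $f$ gives $E(\sum|f|)^2<\infty$.

Finally, $C$ is a function of $Y$, constant in setting (a), and $E(|C|\sum|f|)<\infty$ by the Cauchy–Schwarz inequality. Applying (S1) to the positive and negative parts of $Cf$ gives $E(TC)=E(MC)$. Expanding $E\{(T-C)^2\}$ completes the proof. $\square$
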